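# The Logarithmic Cost of Clustered Secure Aggregation with More Clusters than Honest Users

Claude

*Autonomous unpublished manuscript*

***Abstract*—In clustered secure aggregation, a server learns the sum of the gradients in each of $K$ clusters, while individual gradients and cluster identities stay hidden. The information-theoretic protocols introduced for this task need the number $h$ of users guaranteed to be honest to be at least $K$. For $K>h$, known methods have each user upload about $K/h$ times the gradient length. We show that the optimal factor is $\ln(K/h)$, up to an additive constant of at most 3. For $K\le h$ it is exactly $1+(K-1)/h$. The converse holds for nonlinear protocols with any number of rounds. Against arbitrary coalitions, $\rho\le\log_2K$ rounds of long messages cost $\Theta(\rho K^{1/\rho})$. The setting is that of long gradients, keys from a trusted dealer, passive adversaries and no dropouts. Privacy is perfect unless gradients within a cluster cancel exactly, which is impossible when the aggregate includes the cluster sizes. As a consequence, perfectly anonymous broadcast of $N$ long messages against arbitrary coalitions costs $N\ln N+O(N)$ message lengths, compared with $N^2$ for dining-cryptographer networks.**

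***Index Terms*—Clustered federated learning, secure aggregation, interactive communication, anonymous broadcast.**

## I. Introduction

Clustered federated learning (FL) trains one model for each group of users with similar data [2]. In every iteration, each of $N$ users selects one of $K$ models and computes a gradient of length $d$ for it. The server needs the sum of the gradients for each model. Secure aggregation (SA) [3] hides the individual gradients, but a user's choice of model is sensitive too.

Sami and Güler [1] gave single-server protocols that hide both from a server colluding with $T$ users. Their most efficient protocol has each user broadcast only $O(d+K)$ symbols online. All three of their protocols place the $K$ sums and $T$ random masks in one polynomial. They therefore need $K\le h$, where $h\triangleq N-T$, even when no user drops out.

Ordinary summation has no such restriction. With suitable keys, $d$ symbols per user suffice against every coalition [5]. For clustered aggregation with $K>h$, the best upload we know of is about $(1+K/h)d$, obtained from sparse SA [7]. For small $h$, this is of the same order as uploading a separate masked vector for every cluster. This suggests the following question.

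- *What does it cost to hide the cluster identities when there are more clusters than honest users?*

We answer it for protocols with arbitrary correlated keys and arbitrary interaction. Our contributions are as follows.

- We construct a layered protocol that brings the upload down to $(3+\ln(K/h))d$ symbols per user.
- We prove that every protocol needs an average upload of at least $\big(1+\sum_{s=2}^K1/\max\{s,h\}\big)(d-1)$. The cost thus grows linearly in $K$ up to $K=h$, the limit of the range in [1], and logarithmically afterwards.
- For arbitrary coalitions, we determine the trade-off between rounds and upload within a constant factor, and the cost of anonymous broadcast with its leading constant.

## II. Related Works

Information-theoretic SA with keys from a dealer was characterized by Zhao and Sun [4], [5]. Sun [6] treats interactive summation without a dealer, with a converse that averages over honest sets of one size. These works compute a single sum, so there are no identities to hide.

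Hidden positions appear in [1] and in the top-$K$ protocol of Tang, Zhu and Tang [7]. Applied to $d$-sparse vectors of length $Kd$ over a large field, the latter gives the upload quoted above. Chen *et al.* [8] show that each message must carry the entropy of the whole aggregate, in a model where a user's message depends only on its own input and key. Our protocol shows that interaction can reduce this cost exponentially, even against arbitrary coalitions.

Anonymous broadcast is essentially the case of singleton clusters. Chaum's protocol [9] spends $N$ message lengths per message, and Sun [10] proved this optimal for a single message. Against arbitrary coalitions, the shuffles with preprocessing that we know of also spend order $N$ per item online (see [11]). Polylogarithmic overhead is known with a large honest majority [12]. Damgård, Larsen and Nielsen [13] show that for some functions an overhead of order $N$ is unavoidable at full collusion, even with preprocessing. Our results show that, in terms of broadcast length, shuffling long messages is not such a function.

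Several of our tools come from elsewhere. The step that turns symbols associated with $t$ users into fewer symbols associated with more users is modeled on broadcasting with delayed channel state [14] and on coded caching [15]. The harmonic converse of [14] also averages a nested chain over orderings of the users. Terms that are inactive in real executions and serve only the privacy proof are a familiar cryptographic device; see, for example, [16]. We also use one-time truth tables [17] and packed secret sharing [18]. The new ingredients are the use of this kind of alignment to hide the coefficients of a shared linear map, and the interactive converse.

**Organization.** Section III gives the model and Section IV the protocols. Section V contains the theorems, Section VI evaluates the bounds, Section VII discusses limitations, and Section VIII concludes. We write $[n]=\{1,\dots,n\}$ and $\mathsf{Har}_n=\sum_{s=1}^n1/s$. Lengths and entropies are in $q$-ary symbols unless stated otherwise.

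## III. Problem Formulation

**Clustered aggregation.** Let $2\le K\le N$, and let $q>N$ be prime. User $i\in[N]$ holds a cluster identity $c_i\in[K]$ and a gradient $\mathbf g_i\in\mathbb F_q^d$. Let $\mathbf G\in\mathbb F_q^{N\times d}$ have the gradients as its rows. Let $\mathbf P\in\mathbb F_q^{K\times N}$ have the $c_i$-th unit vector as its $i$-th column. The server must recover, without error,

$$\mathbf Y\triangleq\mathbf{PG}.\tag{1}$$

**Protocols.** Offline, a dealer gives user $i$ a key $Z_i$. The keys are finite random variables, independent of the inputs, and include all local randomness. Online, there is a fixed number of rounds. In each round, every user broadcasts a message of fixed (possibly zero) length, computed from its input, its key and the earlier transcript. We write $\Pi^r$ for the transcript after round $r$, and $\Pi$ for the whole transcript.

The server belongs to every coalition, so we treat its key as a public initial transcript $\Pi^0$. Anything it could send is then a function of the transcript. Private messages between users can be broadcast under one-time pads at the same cost, and an interactive offline phase is one way of producing keys. The model therefore includes the protocols of [1] when no user drops out.

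**Threat model.** The server colludes with a set $\mathcal T$ of at most $T\le N-1$ users. Everyone follows the protocol. We put $\mathcal H=[N]\setminus\mathcal T$ and $c(\mathcal H)=\{c_i:i\in\mathcal H\}$, and write $c_{\mathcal T}=(c_i)_{i\in\mathcal T}$.

**Information-theoretic privacy.** The condition of [1] reads

$$I\big(\{c_i,\mathbf g_i\}_{i\in\mathcal H};\ \Pi,Z_{\mathcal T}\ \big|\ \mathbf Y,\{c_i,\mathbf g_i\}_{i\in\mathcal T}\big)=0.\tag{2}$$

An input is *non-cancelling* if no nonempty set of users in one cluster has gradients summing to zero. We call a protocol *private* if (2) holds for every $|\mathcal T|\le T$ and every distribution on non-cancelling inputs. Equivalently, the *view* $(\Pi,Z_{\mathcal T})$ has the same law for any two non-cancelling inputs that agree on $\mathcal T$ and have the same $\mathbf Y$.

**Remark 1.** *If every gradient carries a coordinate equal to 1, so that the server can form cluster averages, then every input is non-cancelling because $q>N$. Restricting privacy to such inputs only strengthens our converse. On arbitrary inputs, our protocols remain correct and reveal at most the set $c(\mathcal H)$ in addition (Theorem 2). If cancellation has probability $\varepsilon\le1/2$, Fano's inequality then bounds the left side of (2) by $H_{\rm b}(\varepsilon)+\varepsilon K$ bits, where $H_{\rm b}$ is the binary entropy. For independent uniform gradients, $\varepsilon\le2^Nq^{-d}$.*

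**Upload rate.** The *rate* is the total length of the online messages divided by $Nd$. As in [1], a broadcast is counted once. Let $R^*$ be the infimum of the limiting rates of sequences of private protocols with $d\to\infty$. Let $R^*_\rho$ be the same infimum when there are at most $\rho$ *long* rounds, and all other rounds together carry $o(d)$ symbols.

## IV. Clustered Secure Aggregation

In Sections IV-A and IV-B, the dealer is assumed to know $c=(c_1,\dots,c_N)$. Section IV-C removes this assumption.

Both protocols evaluate secret affine maps at public arguments. Let $f$ be an affine map with $n$ output symbols. Fix public matrices $\mathbf D_1,\dots,\mathbf D_N$ with $n$ rows and joint rank $n$. The dealer draws affine maps $f_1,\dots,f_N$ uniformly subject to $\sum_i\mathbf D_if_i=f$, and gives $f_i$ to user $i$. On argument $x$, user $i$ broadcasts $f_i(x)$, and everyone computes $f(x)$. We use two choices of the matrices.

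- *Committee sharing.* Members of a committee have $\mathbf D_i=\mathbf I_n$ and send $n$ symbols each. The other users send nothing.
- *Packed sharing.* We take $\mathbf D_i=(1,i,\dots,i^{h-1})^{\rm T}\otimes\mathbf I_{n/h}$. Each user sends $n/h$ symbols, and any $h$ of the matrices have joint rank $n$.

**Lemma 1.** *Suppose $(\mathbf D_i)_{i\in\mathcal H}$ has rank $n$. For fixed $f$ and $x$, the joint law of $(f_i)_{i\in\mathcal T}$ and the messages depends only on $x$ and $f(x)$.*

*Proof.* The sum $\sum_{i\in\mathcal H}\mathbf D_if_i$ ranges over all affine maps, so $(f_i)_{i\in\mathcal T}$ is uniform. Describe each $f_i$ by its linear part and its value at $x$. The constraint splits accordingly. Given the adversarial shares, the honest messages are thus uniform subject to $\sum_i\mathbf D_if_i(x)=f(x)$. □

### A. Direct Clustered Aggregation (DCA)

This protocol is a small refinement of the usual approach of masking the inputs and then opening the output.

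**Offline.** The dealer draws $\mathbf R\in\mathbb F_q^{N\times d}$ uniformly subject to its rows summing to zero, and gives row $i$ to user $i$. It applies packed sharing to the map that sends $\mathbf X$ to the first $K-1$ rows of $\mathbf P(\mathbf X-\mathbf R)$.

**Online.** The users broadcast the rows of $\mathbf X=\mathbf G+\mathbf R$ and then evaluate the shared map. The last row of $\mathbf Y$ follows because the rows of $\mathbf Y$ and the rows of $\mathbf X$ have the same sum.

### B. Layered Clustered Aggregation (LCA)

It would be much cheaper to assign each block of columns of $\mathbf Y$ to a small committee. However, a committee with no honest member would learn its map, and hence $\mathbf P$. LCA disguises these maps with the help of an auxiliary matrix. That matrix is computed in the same way by larger committees, using a smaller auxiliary matrix, and so on.

**Public parameters.** Choose integers $1=t_0<t_1<\dots<t_J\le N$, and put $u_j=t_j-t_{j-1}$. Define the *slots* and *row labels* of layer $j$ by

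$$\mathcal B_j=[N]^{u_j}\times[t_j],\qquad \Sigma_j=[N]^{t_j}\times[t_0]\times\dots\times[t_{j-1}],\tag{3}$$

with $\Sigma_0=[N]$. The first component of a row label is its *word*, whose letters are users. The committee of a slot $b=(\beta,p)$ is the set of letters of $\beta$.

Let $d$ be a multiple of $h\prod_j|\mathcal B_j|$, and put $d_j=d/(|\mathcal B_1|\cdots|\mathcal B_j|)$. A matrix $\mathbf W$ with $d_{j-1}$ columns is split into blocks $\mathbf W[b]$, $b\in\mathcal B_j$, of $d_j$ columns each. By (3),

$$|\Sigma_j|\,d_j=Nd/t_j.\tag{4}$$

For $a\in[N]^{t_{j-1}}$ and $b=(\beta,p)\in\mathcal B_j$, let $a*b\in[N]^{t_j}$ be the concatenation $a\beta$ rotated cyclically by $p$ places. Define $\mathbf E_{j,b}:\mathbb F_q^{\Sigma_j}\to\mathbb F_q^{\Sigma_{j-1}}$ by

$$(\mathbf E_{j,b}\mathbf v)(a,\lambda)=\sum_{l=1}^{t_{j-1}}p^{\,l-1}\,\mathbf v(a*b,\lambda,l),\qquad(a,\lambda)\in\Sigma_{j-1}.\tag{5}$$

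**Offline.** The dealer draws the following independently and uniformly:

- a mask $\mathbf R\in\mathbb F_q^{N\times d}$;
- invertible matrices $\boldsymbol\Gamma_j$ on $\mathbb F_q^{\Sigma_j}$, for $j\in[J]$;
- affine maps $\omega_j:\mathbb F_q^{N\times d}\to\mathbb F_q^{\Sigma_j\times d_j}$, for $j\in[J]$.

It sets $\boldsymbol\Gamma_0=\mathbf P$ and $\omega_0(\mathbf X)=\mathbf P(\mathbf X-\mathbf R)$. For $j\in[J]$ and $b\in\mathcal B_j$, it forms

$$\mathbf S_{j,b}=\boldsymbol\Gamma_{j-1}\mathbf E_{j,b}\boldsymbol\Gamma_j^{-1},\tag{6}$$

$$f_{j,b}(\mathbf X,\mathbf W)=\omega_{j-1}(\mathbf X)[b]+\mathbf S_{j,b}\big(\mathbf W-\omega_j(\mathbf X)\big).\tag{7}$$

User $i$ receives row $i$ of $\mathbf R$. The map $\omega_J$ is distributed by packed sharing, and each $f_{j,b}$ is shared among the committee of $b$. All sharings use independent randomness.

**Online.** The users proceed in three steps.

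1. They broadcast the rows of $\mathbf X=\mathbf G+\mathbf R$.
2. They evaluate $\mathbf W_J=\omega_J(\mathbf X)$.
3. For $j=J,\dots,1$, they evaluate $\mathbf W_{j-1}[b]=f_{j,b}(\mathbf X,\mathbf W_j)$ for all $b\in\mathcal B_j$ in one round.

The server outputs $\mathbf W_0$.

**Fast start.** Steps 1 and 2 can be merged. Let $\mathbf x_i$ be row $i$ of $\mathbf X$, and take $\omega_J(\mathbf X)=\sum_i\omega_{J,i}(\mathbf x_i)$ with independent uniform affine maps $\omega_{J,i}$. Then $\omega_J$ is still uniform. User $i$ holds $\omega_{J,i}$ and broadcasts $\omega_{J,i}(\mathbf x_i)$ together with $\mathbf x_i$.

**Remark 2.** *The last term of (7) is zero in every execution. Its purpose is to mask the coefficients of $f_{j,b}$. For example, take $K=N$, $J=1$ and $t_1=2$. The word $(i,i')$ is used twice: for row $c_i$ in a slot of user $i'$, and for row $c_{i'}$ in a slot of user $i$. If $i$ is honest, the adversaries see at most the first use, where it acts as a one-time pad. Since every word is used twice, $\mathbf W_1$ is half the size of $\mathbf Y$.*

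### C. Oblivious Key Selection

We now remove the dealer's knowledge of $c$, using a one-time truth table [17]. Identify $[K]$ with $\mathbb Z_K$.

**Offline.** The dealer draws a uniform bijection $\sigma:\mathbb Z_K^N\to\mathbb Z_{K^N}$. For every assignment $\tilde c$, it generates independent keys as above and distributes them under the label $\sigma(\tilde c)$. It also draws a uniform $s\in\mathbb Z_K^N$. User $i$ receives $s_i$ and an additive share $\sigma_i$ of the table $e\mapsto\sigma(e-s)$.

**Online.** User $i$ broadcasts $e_i=c_i+s_i$, and in the next round $\sigma_i(e)$. The latter values sum to $\sigma(c)$. The users then run the protocol with the keys that carry this label.

From now on, DCA and LCA include this step.

## V. Theoretical Analysis

We first give the rates and privacy of the protocols, and then the converse.

**Theorem 1.** *Both protocols recover $\mathbf Y$ on every input. As $d\to\infty$, DCA has rate $1+(K-1)/h$, and LCA has rate at most*

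$$1+\frac{Ku_1}{N}+\sum_{j=2}^J\frac{u_j}{t_{j-1}}+\frac{N}{h\,t_J}.\tag{8}$$

*With fast start, LCA has $J+1$ long rounds and the last term becomes $N/t_J$.*

*Proof.* (Correctness) This is immediate for DCA. For LCA, downward induction in (7) gives $\mathbf W_j=\omega_j(\mathbf X)$. Hence $\mathbf W_0=\mathbf P(\mathbf X-\mathbf R)=\mathbf Y$.

(Communication) Key selection costs $(N+1)\log_qK=o(d)$ symbols per user, and the masked gradient costs $d$. The shared map of DCA costs $(K-1)d/h$. By (4), evaluating $\mathbf W_J$ costs $Nd/(ht_J)$, or $Nd/t_J$ with fast start. A user belongs to the committees of at most a fraction $u_j/N$ of the slots in $\mathcal B_j$. The matrix $\mathbf W_{j-1}$ has $Kd$ entries if $j=1$, and $Nd/t_{j-1}$ entries otherwise. Adding the costs gives (8). □

**Theorem 2.** *(Information-theoretic privacy) In DCA and LCA, for every input and every $|\mathcal T|\le T$, the law of the view depends only on*

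$$\Theta\triangleq\big(\{c_i,\mathbf g_i\}_{i\in\mathcal T},\ \mathbf Y,\ c(\mathcal H)\big).\tag{9}$$

*In particular, both protocols are private.*

*Proof.* The first claim is proved in Appendix A. On a non-cancelling input, $c(\mathcal H)$ is the set of rows of $\mathbf Y$ that are nonzero after the adversarial gradients are subtracted. It is therefore determined by the rest of $\Theta$. □

**Theorem 3.** *(Converse) Every private protocol has rate at least*

$$\frac{d-1}{d}\Big(1+\sum_{s=2}^K\frac1{\max\{s,h\}}\Big).\tag{10}$$

*If $T\ge N-2$, then $R^*_\rho\ge\nu(\mathsf{Har}_K-\rho\ln\nu)$ for all positive integers $\rho$ and $\nu$.*

*Proof.* See Appendix B. □

Together, these results determine the optimal rate up to an additive constant.

**Theorem 4.** *(Optimal rate) If $K\le h$, then $R^*=1+(K-1)/h$. If $K>h$, then*

$$\ln\frac Kh+2-\frac3{2h}\ \le\ R^*\ \le\ \ln\frac Kh+3.\tag{11}$$

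*Proof.* For $K\le h$, the rate of DCA equals the limit of (10). Now let $K>h$.

(Lower bound) The limit of (10) is $2-1/h+\sum_{s=h+1}^K1/s$. By the trapezoid inequality for $1/x$, the sum is at least $\ln(K/h)-1/(2h)$.

(Upper bound) Put $x=N/K$, $z=N/h$, $u=\lfloor x\rfloor\ge1$ and $t=\lfloor z\rfloor$. If $t=u$, then $K/h=z/x<2$ and DCA has rate below 3. Otherwise, run LCA with $(t_1,\dots,t_J)=(u+1,u+2,\dots,t)$. Convexity gives $\sum_{s=u+1}^{t-1}1/s\le\ln\frac{t-1/2}{u+1/2}$, so (8) is at most

$$1+\ln\frac zx+\Big[\frac ux+\ln\frac{x}{u+1/2}\Big]+\Big[\frac zt+\ln\frac{t-1/2}{z}\Big].$$

The brackets are increasing in $x\ge u$ and $z\ge t$, respectively. Evaluate them at $x=u+1$ and $z=t+1$, and use $\ln(1+y)\le y$. The first is at most $1-\frac1{u+1}+\frac1{2u+1}\le1$. The second is at most $1+\frac1t-\frac3{2t+2}\le1$, because $t\ge2$. □

**Theorem 5.** *(Rounds) If $T\ge N-2$ and $2\le\rho\le\log_2K$, then*

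$$\tfrac13\,\rho K^{1/\rho}\ \le\ R^*_\rho\ \le\ 1+\rho K^{1/\rho}.\tag{12}$$

*Proof.* Put $y=K^{1/\rho}\ge2$.

(Lower bound) Take $\nu=\lfloor y/2\rfloor$ in Theorem 3, so that $w=y/\nu\in[2,4]$. Then $R^*_\rho\ge\rho y(\ln w)/w\ge\rho y(\ln2)/2>\rho y/3$.

(Upper bound) Use fast start with $J=\rho-1$ and $t_j=\lceil Ny^j/K\rceil$ for $j\in[J]$. Since $y\ge2$ and $N\ge K$, we have $1<t_1<\dots<t_J\le N$. Also $u_1\le Ny/K$ and $t_J\ge N/y$. For $j\ge2$ we have $t_j\le yt_{j-1}+1$, so $u_j\le yt_{j-1}$. Each of the $\rho$ terms after the leading 1 in the rate is therefore at most $y$. □

In *anonymous broadcast*, each user holds a message in $\mathbb F_q^d$, and the transcript must determine the multiset of messages. For all inputs, the law of a coalition's view may depend only on this multiset and on the coalition's own messages.

**Corollary 1.** *As $d\to\infty$, the least total communication for anonymous broadcast against arbitrary coalitions, divided by $d$, lies between $N\,\mathsf{Har}_N$ and $N(\mathsf{Har}_{N-1}+2)$.*

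*Proof.* For the upper bound, let $K=N$ and let the dealer choose $c$ as a uniform permutation. Run LCA without key selection, with $h=1$, $J=N-1$ and $t_j=j+1$. Then (8) equals $\mathsf{Har}_{N-1}+2$. By Appendix A, the view can be generated from $\Theta$. The law of $\Theta$ depends only on the multiset and the coalition's messages.

For the lower bound, note that when $K=N$, Appendix B uses only inputs with distinct cluster identities. On those inputs, anonymously broadcasting the pairs $(c_i,\mathbf g_i)$, of length $d+1$, is a private aggregation protocol. Now apply (10) with $h=1$. □

Finally, linear protocols cannot avoid the exception for cancelling inputs. Call a protocol *linear* if it has the following form. A preliminary phase does not involve the gradients. Each later message is affine in the sender's gradient and the earlier messages, with coefficients fixed by the sender's cluster identity, its key and the preliminary transcript. The output is affine in the messages, with coefficients fixed by the preliminary transcript. DCA, LCA and the protocols of [1] are linear.

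**Proposition 1.** *A linear protocol that is correct and satisfies (2) for all input distributions has rate at least $K/h$.*

*Proof.* Fix $\mathcal H$ of size $h$ and a user $i\in\mathcal H$. By substituting its own maps, the coalition can write the output as $\mathbf A\mathbf m+\mathbf a$, where $\mathbf m$ stacks the honest messages after the preliminary phase. The pair $(\mathbf A,\mathbf a)$ is determined by the coalition's inputs and view, and does not change when $\mathbf g_i$ varies. By correctness, the image of $\mathbf A$ contains every matrix supported on row $c_i$, with probability one.

When $\mathbf g_i=\mathbf 0$, condition (2) makes the law of $\mathbf A$ independent of $c_i$. Hence $\mathbf A$ is onto, and $\mathbf m$ has at least $Kd$ symbols. Averaging over $\mathcal H$ finishes the proof. □

## VI. Numerical Comparison

Table I evaluates the formulas for $K=N$ and $T=N-2$. For LCA we take $(t_1,\dots,t_J)=(2,\dots,N/2)$, so that (8) equals $2+\mathsf{Har}_{N/2-1}$.

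**TABLE I. Upload rate as $d\to\infty$, for $K=N$ and two honest users.**

| $K$ | DCA | LCA, bound (8) | Converse (10) |
|---|---|---|---|
| 10 | 5.5 | 4.08 | 2.93 |
| 100 | 50.5 | 6.48 | 5.19 |
| 1000 | 500.5 | 8.79 | 7.49 |

## VII. Discussion

LCA establishes a fundamental limit and is not yet practical. Its block length is bounded only by $N^{2N}$, and key selection stores $K^N$ sets of keys. Unlike the protocols of [1], it uses a trusted dealer and does not tolerate dropouts. The rate counts uploads only, and every user must receive $\mathbf X$, as in the most efficient protocol of [1]. The converse holds for every block length and key size. It also covers dealer-free protocols and the dropout-free executions of dropout-tolerant ones.

We leave two questions open. The first is the additive constant in (11). The second is whether a nonlinear protocol can satisfy (2) on cancelling inputs at a rate of smaller order than $K/h$.

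## VIII. Conclusions

Hiding cluster identities requires an unbounded upload rate once the clusters far outnumber the honest users. With interaction and correlated keys, that rate is only $\ln(K/h)+O(1)$. Against arbitrary coalitions, two long rounds already reduce it to $\Theta(\sqrt K)$. The same methods show that anonymous broadcast of long messages has overhead $\ln N+O(1)$.

## Appendix A: Information-Theoretic Privacy

Fix an input and a coalition $\mathcal T$. We first treat a dealer who knows $c$, and then add key selection.

**DCA.** The matrix $\mathbf X$ is uniform subject to its rows having the same sum as those of $\mathbf Y$. The adversarial rows of $\mathbf R$ are those of $\mathbf X-\mathbf G$. By Lemma 1, the rest of the view can be generated from $\mathbf X$ and $\mathbf Y$.

**LCA.** Call a slot *exposed* if its committee lies in $\mathcal T$. Call a word *protected* if it has a letter in $\mathcal H$. Let $U_j\subseteq\mathbb F_q^{\Sigma_j}$ be the space of vectors supported on labels with protected words, and put $L_j=\boldsymbol\Gamma_jU_j$. In particular, $L_0$ is spanned by the unit vectors indexed by $c(\mathcal H)$. Throughout this proof, $b$ ranges over the exposed slots of the relevant layer.

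**Lemma 2.** *The map $\mathbf v\mapsto(\mathbf E_{j,b}\mathbf v)_b$ sends $U_j$ onto $\prod_bU_{j-1}$.*

*Proof.* For exposed $b$, the word $a*b$ is protected exactly when $a$ is. So $U_j$ is mapped into the product.

Group the output coordinates $(b,a,\lambda)$ with $a$ protected according to $(w,\lambda)$, where $w=a*b$. By (5), different groups depend on disjoint sets of coordinates of $\mathbf v$, all with protected words. Within a group, the rotation $p$ determines $a$ and $b$. The corresponding output is the value at $p$ of the polynomial with coefficients $\mathbf v(w,\lambda,l)$, $l\in[t_{j-1}]$.

Fix a position of $w$ that holds an honest letter. Since $b$ is exposed, this position must come from $a$. That happens for exactly $t_{j-1}$ of the $t_j$ rotations. The group therefore consists of at most $t_{j-1}$ evaluations of an arbitrary polynomial of degree below $t_{j-1}$. The evaluation points are distinct because $t_j<q$, so the values can be prescribed freely. □

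*Step 1: Reduction to coefficients.* Let $Q_j$ be the linear part of $\omega_j$. Let $Q_J^{\mathcal T}$ be the restriction of $Q_J$ to matrices whose honest rows are zero.

Condition on $\mathbf R$, the $\boldsymbol\Gamma_j$ and the $\omega_j$. All shared maps and their arguments are then fixed, and the sharings are independent. Lemma 1 applies to the packed sharing and to every slot that is not exposed. With fast start, the messages $\omega_{J,i}(\mathbf x_i)$ are uniform subject to summing to $\mathbf W_J$. Together with $\mathbf X$ and $Q_J^{\mathcal T}$, they determine the adversarial maps $\omega_{J,i}$. In either version, the view can thus be generated from the adversarial gradients and

$$\mathbf X,\quad\mathbf W_0,\dots,\mathbf W_J,\quad(f_{j,b})_{j,b},\quad Q_J^{\mathcal T}.$$

The affine map $f_{j,b}$ is determined by its value $\mathbf W_{j-1}[b]$ at $(\mathbf X,\mathbf W_j)$, by $\mathbf S_{j,b}$, and by

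$$\Delta_{j,b}\triangleq Q_{j-1}[b]-\mathbf S_{j,b}Q_j.\tag{13}$$

We have $\mathbf W_0=\mathbf Y$. The mask and the constant terms of $\omega_1,\dots,\omega_J$ are uniform. Hence $\mathbf X,\mathbf W_1,\dots,\mathbf W_J$ are jointly uniform and independent of all $\boldsymbol\Gamma_j$ and $Q_j$. It remains to show that the joint law of $(\mathbf S_{j,b})$, $(\Delta_{j,b})$ and $Q_J^{\mathcal T}$ depends only on $c_{\mathcal T}$ and $c(\mathcal H)$.

*Step 2: The matrices $\mathbf S_{j,b}$.* Let $\bar{\boldsymbol\Gamma}_j$ denote the subspace $L_j$ together with the map $\mathbf v\mapsto\boldsymbol\Gamma_j\mathbf v+L_j$. The honest columns of $\mathbf P$ lie in $L_0$, so $\bar{\boldsymbol\Gamma}_0$ is determined by $c_{\mathcal T}$ and $c(\mathcal H)$.

Fix $j\ge1$ and condition on $\boldsymbol\Gamma_0,\dots,\boldsymbol\Gamma_{j-1}$. Let $\mathrm{pr}$ be the coordinate projection of $\mathbb F_q^{\Sigma_j}$ with kernel $U_j$, and define

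$$A\mathbf v=\big(\mathrm{pr}\,\mathbf v,\ (\boldsymbol\Gamma_{j-1}\mathbf E_{j,b}\mathbf v)_b\big).$$

By Lemma 2,

$$\operatorname{im}A=\big\{(\mathbf v,(\mathbf z_b)_b):\ \mathbf v=\mathrm{pr}\,\mathbf v,\ \ \mathbf z_b\in\boldsymbol\Gamma_{j-1}\mathbf E_{j,b}\mathbf v+L_{j-1}\big\}.\tag{14}$$

This space is determined by $\bar{\boldsymbol\Gamma}_{j-1}$. Two linear maps with the same domain and the same image differ by an automorphism of the domain. Therefore $A\boldsymbol\Gamma_j^{-1}$ is uniform among the linear maps on $\mathbb F_q^{\Sigma_j}$ with image (14).

The components of $A\boldsymbol\Gamma_j^{-1}$ are $\mathrm{pr}\,\boldsymbol\Gamma_j^{-1}$ and the matrices $\mathbf S_{j,b}$. The first component determines $\bar{\boldsymbol\Gamma}_j$, because its fiber over $\mathrm{pr}\,\mathbf v$ is $\boldsymbol\Gamma_j\mathbf v+L_j$. So the conditional law of $\big((\mathbf S_{j,b})_b,\bar{\boldsymbol\Gamma}_j\big)$ depends only on $\bar{\boldsymbol\Gamma}_{j-1}$. By induction, the joint law of all exposed $\mathbf S_{j,b}$ depends only on $\bar{\boldsymbol\Gamma}_0$.

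*Step 3: The maps $\Delta_{j,b}$.* Condition on all $\boldsymbol\Gamma_j$. Write $\mathbf P=\mathbf P_{\mathcal T}+\mathbf P_{\mathcal H}$, where the two terms keep the adversarial and the honest columns, respectively. Put $\eta_0(\mathbf X)=\mathbf P_{\mathcal H}\mathbf X$. Every column of $\eta_0(\mathbf X)$ lies in $L_0$.

By Lemma 2 and (6), the map $\mathbf v\mapsto(\mathbf S_{j,b}\mathbf v)_b$ sends $L_j$ onto $\prod_bL_{j-1}$. Apply a linear right inverse, column by column, to $(\eta_{j-1}(\mathbf X)[b])_b$. For $j=1,\dots,J$ in turn, this gives a linear map $\eta_j$ whose output columns lie in $L_j$ and which satisfies

$$\mathbf S_{j,b}\,\eta_j=\eta_{j-1}[b]\quad\text{for all exposed }b.\tag{15}$$

Each $\eta_j$ vanishes on matrices whose honest rows are zero, since $\eta_0$ does.

Put $Q_j'=Q_j-\eta_j$. By (15), replacing every $Q_j$ by $Q'_j$ changes neither (13) nor $Q_J^{\mathcal T}$. The maps $Q'_1,\dots,Q'_J$ are independent and uniform, and $Q'_0(\mathbf X)=\mathbf P_{\mathcal T}\mathbf X$. Hence the conditional law of $\big((\Delta_{j,b}),Q_J^{\mathcal T}\big)$ depends only on the exposed $\mathbf S_{j,b}$ and on $c_{\mathcal T}$. With Steps 1 and 2, this shows that the law of the view depends only on $\Theta$.

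**Key selection.** The arguments above hold for all inputs, including $\mathbf G=\mathbf 0$. Keys do not depend on the gradients. So the adversarial keys generated for an assignment $\tilde c$ have a law that depends only on its *type* $(\tilde c_{\mathcal T},\tilde c(\mathcal H))$.

Given $\sigma$, the view has three independent parts.

1. The selection data. Here $e$ and the adversarial tables are uniform, $s_i=e_i-c_i$ for $i\in\mathcal T$, and the honest values $\sigma_i(e)$ are uniform subject to the total being $\sigma(c)$. The law depends only on $c_{\mathcal T}$ and $\sigma(c)$.
2. The execution under the label $\sigma(c)$, whose law depends only on $\Theta$.
3. The keys under the other labels. They are independent, and each has a law determined by the type of its assignment.

Consider two inputs with the same $\Theta$ and with assignments $c$ and $c'$. These assignments have the same type. Let $\sigma'$ be $\sigma$ with its values at $c$ and $c'$ exchanged. The first input with $\sigma$ and the second with $\sigma'$ give the same law for each of the three parts. Since $\sigma'$ is also uniform, the two views have the same law. □

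## Appendix B: Converse

Fix a private protocol. Let $\xi_1,\dots,\xi_K$ be independent and uniform on the vectors of $\mathbb F_q^d$ with first coordinate 1.

For permutations $\pi$ of $[N]$ and $\tau$ of $[K]$, define the *experiment* $(\pi,\tau)$ as follows. User $\pi(p)$ is said to be in *position* $p$. Its input is $(\tau(p),\xi_p)$ if $p\le K$, and $(1,(1,0,\dots,0))$ otherwise. These inputs are non-cancelling, and $\mathbf Y$ determines $\xi_1,\dots,\xi_K$. Entropies are computed within a fixed experiment, and $\mathbb E$ denotes the uniform average over $(\pi,\tau)$.

Put $m_1=1$, and $m_s=\max\{s,h\}$ for $2\le s\le K$. Define

$$V_s=\big(\xi_{s+1},\dots,\xi_K,\ (Z_{\pi(p)})_{p>m_s}\big).$$

We use privacy only through the following property.

**(S)** *Exchanging the inputs of two users in positions at most $m_s$ does not change the joint law of $(\xi_1,\dots,\xi_K,\Pi,V_s)$.*

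For $s=1$ there is nothing to exchange. For $s\ge2$, the users in the remaining positions number $N-m_s\le T$. Property (S) is then privacy against those users, applied to each value of $(\xi_1,\dots,\xi_K)$.

Define

$$\phi_r(s)=\mathbb E\,H(\xi_s\mid\Pi^r,V_s),\qquad\Phi_r=\sum_{s=1}^K\frac{\phi_r(s)}{m_s}.\tag{16}$$

Initially $\phi_0(s)=d-1$. After the last round, $\phi_r(s)=0$ by correctness.

Fix a round $r$, and let $\ell_r$ be its total length divided by $N$. Let $M_p$ be the message sent from position $p$ in this round, and write $M_{>k}=(M_{k+1},\dots,M_N)$. Put

$$\psi(s,k)=\mathbb E\,H(\xi_s\mid\Pi^{r-1},M_{>k},V_s),$$

so that $\psi(s,0)=\phi_r(s)$.

**Lemma 3.** *For integers $1\le k_1\le\dots\le k_K$ with $k_s\le m_s$,*

$$\sum_{s=1}^K\frac{\psi(s,k_s)-\phi_r(s)}{k_s}\le\ell_r.\tag{17}$$

*Proof.* For $1\le i\le m_s$, let

$$\delta(s,i)=\psi(s,i)-\psi(s,i-1)=\mathbb E\,I(\xi_s;M_i\mid\Pi^{r-1},M_{>i},V_s).$$

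The experiments $(\pi,\tau)$ and $(\pi\circ(1\ i),\tau)$ differ by exchanging the inputs of users $\pi(1)$ and $\pi(i)$. User $\pi(i)$ moves from position $i$ to position 1, and the positions above $i$ keep their users. By (S) and averaging,

$$\delta(s,i)=\mathbb E\,I(\xi_s;M_1\mid\Pi^{r-1},M_{>i},V_s).\tag{18}$$

Take integers $1\le i_1\le\dots\le i_K$ with $i_s\le m_s$, and put $C_s=(\Pi^{r-1},M_{>i_s},V_s)$. For $s\ge2$, the tuple $C_{s-1}$ determines $(C_s,\xi_s)$. Hence

$$I(\xi_s;M_1\mid C_s)\le H(M_1\mid C_s)-H(M_1\mid C_{s-1}).$$

Also $I(\xi_1;M_1\mid C_1)\le H(M_1\mid C_1)$. The sum over $s$ telescopes, and (18) gives

$$\sum_{s=1}^K\delta(s,i_s)\le\mathbb E\,H(M_1)\le\ell_r.$$

Now choose $i_s=\lceil\theta k_s\rceil$ with $\theta$ uniform on $(0,1]$. This sequence is nondecreasing, and each $i_s$ is uniform on $[k_s]$. Averaging over $\theta$ gives (17). □

**Any number of rounds.** Take $k_s=m_s$. The pair $(\Pi^{r-1},V_s)$ determines $M_{>m_s}$, so $\psi(s,m_s)=\phi_{r-1}(s)$. Lemma 3 becomes

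$$\Phi_{r-1}-\Phi_r\le\ell_r.\tag{19}$$

Summing over the rounds gives $\sum_r\ell_r\ge(d-1)\sum_s1/m_s$, which is (10).

**A bounded number of long rounds.** Let $T\ge N-2$, so that $m_s=s$. Take $1\le k\le s$. Exchanging the inputs in positions $k$ and $s$ turns the experiment $(\pi,\tau)$ into $(\pi,\tau\circ(k\ s))$, with the names of $\xi_k$ and $\xi_s$ interchanged. By (S),

$$\psi(s,k)=\mathbb E\,H(\xi_k\mid\Pi^{r-1},M_{>k},V_s)\ge\phi_{r-1}(k).\tag{20}$$

The inequality holds because $(\Pi^{r-1},V_k)$ determines both $M_{>k}$ and $V_s$.

Apply Lemma 3 with $k_s=\lceil s/\nu\rceil$. By (20) and $1/k_s\le\nu/s$,

$$\ell_r\ge\sum_{s=1}^K\frac{\phi_{r-1}(k_s)}{k_s}-\nu\Phi_r.$$

Let $\chi(y)=\phi_{r-1}(\lceil y\rceil)/\lceil y\rceil$ for $0<y\le K$. Then $\chi(y)\le d/y$ and $\int_0^K\chi=\Phi_{r-1}$. Since $\nu$ is an integer, the sum above equals

$$\nu\int_0^{K/\nu}\chi\ \ge\ \nu\,(\Phi_{r-1}-d\ln\nu).$$

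Therefore

$$\Phi_{r-1}-\Phi_r\le\ell_r/\nu+d\ln\nu.\tag{21}$$

Use (21) for the long rounds and (19) for the others. For a protocol of rate $R$, summing gives

$$(d-1)\,\mathsf{Har}_K\le dR/\nu+\rho\,d\ln\nu+o(d).$$

Dividing by $d$ and letting $d\to\infty$ proves the second claim of Theorem 3. □
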